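# Minimax excess risk for every loss and every distribution of costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates in classification, with or without a reject option, usually rest on two assumptions: the model contains the Bayes rule, and the regression function seldom comes close to a threshold set by the costs. We study what remains when both are dropped. The setting is any decision problem with finitely many labels and decisions, a bounded loss drawn from any distribution $\mu$, and $M$ competing classifiers.

We construct a randomized plug-in rule that satisfies an oracle inequality with leading constant one under every distribution of the data. The remainder is the familiar margin term, evaluated at the *estimated* regression function. Maximizing this term gives an explicit functional, which we show determines the minimax excess risk up to an additive $(\log M)/n$. For every fixed loss, the well-specified, misspecified and individual-sequence problems are equally hard within universal constants. For every $\mu$, the functional gives the individual-sequence risk within universal constants. Under a nondegeneracy condition it also gives both statistical risks, within a logarithm in the mean and, for $M\ge n$, within constants in weak $L_1$.

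For nondegenerate problems it follows that the square-root rate can be beaten exactly when no conditional law of the label produces a tie for a set of costs of positive measure. The best possible exponent is $2/3$, and every exponent $(m+1)/(2m+1)$ occurs.

*Running title:* Excess risk for every distribution of costs

*MSC2020 subject classification:* Primary 62C20; secondary 62H30, 68Q32.

*Keywords and phrases:* aggregation, individual sequences, margin condition, misspecification, oracle inequality, plug-in rules, reject option.

## 1 Introduction

A classifier with a reject option looks at $X\in\mathbb R^k$ and either announces a label or returns $R$. In the model of Chow (1970), an error costs 1 and a rejection costs $d$. With two labels, $d\le1/2$ and $\eta(x)=\mathbb P\{Y=1\mid X=x\}$, Herbei and Wegkamp (2006) showed that the difficulty of learning is governed by

$$P_d(\delta)=\mathbb P\{|\eta(X)-d|\le\delta\}+\mathbb P\{|\eta(X)-(1-d)|\le\delta\}.\tag{1}$$

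Suppose that $P_d(\delta)\le A\delta^\alpha$ and that one of $M$ given classifiers is the Bayes rule. Then empirical risk minimization has excess risk of order $((\log M)/n)^{(1+\alpha)/(2+\alpha)}$. If none is the Bayes rule, their bound multiplies the approximation error by a constant larger than one. No margin condition on $\eta$ repairs this: at $d=1/2$, even deterministic labels can force the rate $n^{-1/2}$ (Ben-David and Urner, 2014).

The quantity (1) has a feature that is invisible when $d$ is held fixed. Its integral over $d\in[0,1/2]$ is at most $2\delta$, whatever the distribution. In a well-specified model, therefore, the costs cannot all be hard at once. We ask how many costs can be hard at once in a *misspecified* model, and we answer the question for general decision problems.

Let $Y$ take $K$ values, let $\mathcal S$ be the simplex of their distributions, and from now on let $\eta(x)\in\mathcal S$ be the law of $Y$ given $X=x$. Let $\mathcal D$ be a finite set of at least two decisions. A *cost* $\theta\in\Theta$ specifies a loss $\ell_\theta(a,y)\in[0,1]$ for $a\in\mathcal D$, and $\mu$ is a probability measure on $\Theta$. A point mass is allowed.

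For $p\in\mathcal S$, let $a_\theta(p)$ be the first decision that minimizes $\sum_yp_y\ell_\theta(a,y)$. Put

$$z_\theta(a,p,y)=\ell_\theta(a_\theta(p),y)-\ell_\theta(a,y),\qquad g_\theta(a,p)=-\sum_yp_yz_\theta,\qquad s_\theta(a,p)=\sum_yp_yz_\theta^2.\tag{2}$$

Thus $g_\theta\ge0$ is the conditional excess risk of $a$. The *gap* is $\gamma_\theta(p)=\min_{a\ne a_\theta(p)}g_\theta(a,p)$. In the binary reject problem it is the distance from $\mathbb P\{Y=1\mid X=x\}$ to $\{d,1-d\}$.

For $0<\delta\le1$ and a probability measure $\nu$ on $\mathcal S$, define

$$\psi_\theta(\delta,p)=\max_a\{\delta s_\theta(a,p)-g_\theta(a,p)\},\qquad\Psi_\theta(\delta,\nu)=\int\psi_\theta(\delta,p)\,\nu(dp).\tag{3}$$

Both are convex and nondecreasing in $\delta$, and $0\le\Psi_\theta(\delta,\nu)\le\delta\,\nu\{\gamma_\theta\le\delta\}$. Throughout, $M\ge2$ and $w=(\log M)/n\le1$. The usual margin bound for a well-specified problem in which $\eta(X)$ has law $\nu$ is

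$$r_\theta(\nu)=\inf_{0<\delta\le1}\Big\{\frac w\delta+\Psi_\theta(\delta,\nu)\Big\}\in[w,2\sqrt w].\tag{4}$$

Our functional, and its weak $L_1$ version, are

$$\Gamma=\sup_\nu\int r_\theta(\nu)\,\mu(d\theta),\qquad\Gamma^\circ=\sup_\nu\sup_{\varepsilon>0}\ \varepsilon\,\mu\{\theta:r_\theta(\nu)\ge\varepsilon\}.\tag{5}$$

By the range in (4), $w\le\Gamma^\circ\le\Gamma\le2\Gamma^\circ\log(e/w)$.

For each cost we are given a class $\mathcal F_\theta=\{f_{\theta,1},\dots,f_{\theta,M}\}$ of classifiers, which may be the same for all costs. All functions are jointly measurable. Write

$$L_\theta(f)=\mathbb E\,\ell_\theta(f(X),Y),\qquad\Delta_\theta(f)=L_\theta(f)-\min_jL_\theta(f_{\theta,j}).$$

The risk of a randomized classifier is averaged over its randomization. A procedure turns $n$ independent observations from a law $P$ into a classifier $\widehat f_\theta$ for each $\theta$. The misspecified, or agnostic, minimax risk is

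$$\mathsf A_n=\sup_{(\mathcal F_\theta)}\ \inf_{\widehat f}\ \sup_P\ \mathbb E\,\Delta_\theta(\widehat f_\theta)_+,\tag{6}$$

where $\theta\sim\mu$ is independent of the sample. The positive part prevents gains at some costs from offsetting losses at others.

The well-specified risk $\mathsf W_n\le\mathsf A_n$ is defined in the same way, with $\Delta_\theta$ set to zero unless $\mathcal F_\theta$ contains a Bayes rule for $\ell_\theta$ under $P$. Replacing the mean by $\sup_{\varepsilon>0}\varepsilon\,\mathbb P\{\Delta_\theta(\widehat f_\theta)\ge\varepsilon\}$ gives $\mathsf A_n^\circ\le\mathsf A_n$ and $\mathsf W_n^\circ\le\mathsf W_n$. Finally, $\mathsf S_n$ is the analogue of (6) for arbitrary data sequences, defined in Section 5. We prove the following:

$$\text{every fixed loss:}\qquad\mathsf W_n+w\asymp\mathsf A_n+w\asymp\mathsf S_n+w\asymp\Gamma;\tag{7}$$

$$\text{every }\mu:\qquad\mathsf A_n\le18\,\Gamma,\qquad\mathsf S_n+w\asymp\Gamma;\tag{8}$$

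$$\text{every nondegenerate family, every }\mu:\qquad\mathsf W_n^\circ+w\asymp\mathsf A_n^\circ+w\asymp\Gamma^\circ.\tag{9}$$

The constants in (7) and (8) are universal. In (9) we take $M\ge\max(n,|\mathcal D|)$, and the constants depend only on $K$, $|\mathcal D|$ and the constant in condition (N) of Section 3.

Section 2 constructs the plug-in rule and proves the upper bounds. Fast rates under margin conditions on $\eta$ are due to Tsybakov (2004) and Massart and Nédélec (2006), among others; see Hanneke, Wang and Xu (2026) for the optimal form. Bousquet and Zhivotovskiy (2021) obtain fast misspecified rates from the reject option, but against competitors that never reject. Using one estimate for many losses is the theme of omniprediction (Gopalan et al., 2022). There the known rate for general bounded losses is about $\sqrt w$ (Okoroafor, Kleinberg and Kim, 2025). Okoroafor (2026) obtains $w^{2/3}$, up to logarithms, for a stronger swap benchmark and convex Lipschitz proper losses. Our bounds need no convexity or smoothness.

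Section 3 proves the lower bounds and shows that empirical risk minimization does not attain them. For one fixed loss, optimal aggregation rates are known for particular losses (Tsybakov, 2003; Audibert, 2009). In that case our upper bound is close to results of Audibert (2009) and van Erven et al. (2015), and $\psi_\theta$ is a second-order form of the slack in the central condition of the latter paper. We know of no earlier matching bounds that cover every loss, or every distribution of costs.

Section 4 evaluates the functional in examples, among them the multiclass reject problem. Section 5 treats individual sequences.

## 2 Plug-in rules

We consider rules $\widehat f_\theta(x)=a_\theta(\widehat\eta(x))$, where $\widehat\eta$ is one randomized estimate shared by all costs. It need not be close to $\eta$. It only has to pass certain tests that $\eta$ would pass.

We begin with a lemma that produces such forecasts. The idea goes back to Levin (1976) and Sandroni (2003), and its use with expert advice is known as defensive forecasting (Chernov et al., 2010).

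**Lemma 1.** *Let $G(p,y)$ be bounded, with $\sum_yp_yG(p,y)\le1$ for all $p\in\mathcal S$. For every $\varepsilon>0$ there is a finitely supported probability measure $\pi$ on $\mathcal S$, with rational atoms and weights, such that $\int G(p,y)\,\pi(dp)<1+\varepsilon$ for all $y$.*

*Proof.* Consider the convex hull in $\mathbb R^K$ of the vectors $G(p,\cdot)$ with $p$ rational. Suppose it misses the open convex set $\{v:\max_yv_y<1+\varepsilon\}$. A separating hyperplane then gives $q\in\mathcal S$ with $\sum_yq_yG(p,y)\ge1+\varepsilon$ for every rational $p$. For $p$ close to $q$ this contradicts the hypothesis. So the hull meets the open set, and the weights can be taken rational. □

We always take the first such $\pi$ in a fixed enumeration, which makes the choice measurable.

Fix a probability measure $\Pi$ on pairs $(\theta,\delta)\in\Theta\times(0,1]$. For an index $\iota=(\theta,\delta,j)$, put $\lambda=\delta/3$ and

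$$G_\iota(p,x,y)=\exp\{\lambda z+\lambda^2z^2-\lambda\psi_\theta(\delta,p)\},\qquad z=z_\theta(f_{\theta,j}(x),p,y).$$

Since $e^{u+u^2}\le1+u+3u^2$ for $|u|\le1/3$,

$$\sum_yp_yG_\iota(p,x,y)\le\{1+\lambda(\delta s_\theta-g_\theta)\}\,e^{-\lambda\psi_\theta(\delta,p)}\le1.\tag{10}$$

Start from $B_0(\iota)=1$, and write $\bar B_t=\int\sum_jB_t(\theta,\delta,j)\,d\Pi$. At step $t=1,\dots,n$ and for each $x$, apply Lemma 1 with $\varepsilon=1/n$ to

$$G(p,y)=\bar B_{t-1}^{-1}\int\sum_jB_{t-1}(\iota)\,G_\iota(p,x,y)\,d\Pi.$$

This is allowed by (10). Call the result $\pi_t(\cdot\mid x)$. Draw $p_t$ from $\pi_t(\cdot\mid X_t)$ without looking at $Y_t$, and set $B_t(\iota)=B_{t-1}(\iota)G_\iota(p_t,X_t,Y_t)$.

Given the past and $(X_t,Y_t)$, the mean of $\bar B_t$ is at most $(1+1/n)\bar B_{t-1}$. Hence, for every data sequence,

$$\mathbb E\bar B_n\le eM.\tag{11}$$

At a new point $x$, the estimate $\widehat\eta(x)$ is a draw from $n^{-1}\sum_t\pi_t(\cdot\mid x)$. Let $\widehat\nu$ be the law of $\widehat\eta(X)$ for a new $X$, conditionally on the training.

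**Theorem 2.** *For every $\Pi$ and every distribution of $(X,Y)$,*

$$\mathbb E\int\exp\Big\{\frac{n\delta}6\big[\Delta_\theta(\widehat f_\theta)-2\Psi_\theta(\delta,\widehat\nu)\big]\Big\}\,\Pi(d\theta,d\delta)\le2M.\tag{12}$$

*Proof.* Fix $\iota$. Let $G_t,z_t,\psi_t$ be the values at step $t$, and let $\mathbb E_t$ denote expectation given the first $t-1$ steps. We have $e^{u-u^2}\le1+u$ for $u\ge-1/2$, and $0\le\lambda\psi_t\le1/3$. Therefore

$$G_t^{-1}\le(1-\lambda z_t)e^{\lambda\psi_t}\le1-\lambda z_t+2\lambda\psi_t.$$

The product $T_n(\iota)=\prod_t\big(G_t^{-1}/\mathbb E_tG_t^{-1}\big)$ has mean one, and

$$B_n(\iota)T_n(\iota)=\prod_t\frac1{\mathbb E_tG_t^{-1}}\ge\exp\Big\{\lambda\sum_t(\mathbb E_tz_t-2\mathbb E_t\psi_t)\Big\}.$$

The pair $(X_t,Y_t)$ is independent of the past. By the definition of $\widehat\eta$,

$$\sum_t\mathbb E_tz_t=n\{L_\theta(\widehat f_\theta)-L_\theta(f_{\theta,j})\},\qquad\sum_t\mathbb E_t\psi_t=n\Psi_\theta(\delta,\widehat\nu).$$

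Take $j$ to minimize $L_\theta(f_{\theta,j})$. The integrand in (12) is then at most

$$\sqrt{B_n(\iota)T_n(\iota)}\le\tfrac12\sum_{j=1}^M\{B_n(\theta,\delta,j)+T_n(\theta,\delta,j)\}.$$

By (11), the expected integral is at most $(e+1)M/2\le2M$. □

Let $\Lambda=\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$.

**Corollary 3.** *Let $\Theta$ be finite and $\Pi$ uniform on $\Theta\times\Lambda$. With probability at least $1-e^{-x}$, for all $\theta$ simultaneously,*

$$L_\theta(\widehat f_\theta)\le\min_{f\in\mathcal F_\theta}L_\theta(f)+\inf_{0<\delta\le1}\Big\{\frac{12\,[x+\log(2M|\Theta||\Lambda|)]}{n\delta}+2\delta\,\widehat\nu\{\gamma_\theta\le\delta\}\Big\}.\tag{13}$$

*Proof.* By Markov's inequality, with the stated probability every value of the integrand in (12) is at most $2M|\Theta||\Lambda|e^x$. This gives the bound for $\delta\in\Lambda$, with 6 in place of 12. Any other $\delta\ge1/n$ can be rounded down to $\Lambda$. For $\delta<1/n$ the bound is trivial. □

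In the binary reject problem, with $d$ on a grid of mesh $1/n$, the last probability in (13) is at most (1) with $\widehat\eta$ in place of $\eta$. Thus (13) joins the plug-in bound and the oracle inequality of Herbei and Wegkamp (their Theorems 2 and 5). It contains neither the error $|\widehat\eta-\eta|$ nor a leading factor $1+\rho$, and its margin term can be estimated from unlabelled data.

We do not control $\widehat\nu$. What matters next is that the same $\widehat\nu$ serves every cost.

**Theorem 4.** *For every $\mu$ we have $\mathsf A_n\le18\,\Gamma$. If $M\ge n$, then also $\mathsf A_n^\circ\le C\,\Gamma^\circ$ with $C$ universal.*

*Proof.* The infimum in (4) can be restricted to $\delta\in[\sqrt w/2,1]$. The functions $\delta(\cdot)$ with values in this interval form a convex, weakly compact subset of $L_2(\mu)$. Consider

$$\int\Big\{\frac w{\delta(\theta)}+\Psi_\theta(\delta(\theta),\nu)\Big\}\,\mu(d\theta).$$

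This expression is affine in $\nu$. In $\delta(\cdot)$ it is convex and norm continuous, hence weakly lower semicontinuous. Under these conditions the minimum over $\delta(\cdot)$ and the supremum over $\nu$ can be exchanged (Fan, 1953). So there is one function $\delta(\cdot)$ such that, with $J=\int\mu(d\theta)/\delta(\theta)$,

$$wJ+\int\Psi_\theta(\delta(\theta),\nu)\,\mu(d\theta)\le\Gamma\qquad\text{for all }\nu.\tag{14}$$

Let $\Pi$ be the law of $(\theta,\delta(\theta))$ when $\theta$ has density $1/(J\delta(\theta))$ with respect to $\mu$. Let $Q$ be the exponent in (12). Jensen's inequality gives $\mathbb E\int Q_+\,d\Pi\le\log(1+2M)\le3\log M$. Since $\Delta_\theta(\widehat f_\theta)_+\le6Q_+/(n\delta)+2\Psi_\theta(\delta,\widehat\nu)$,

$$\mathbb E\int\Delta_\theta(\widehat f_\theta)_+\,d\mu\le18wJ+2\,\mathbb E\int\Psi_\theta(\delta(\theta),\widehat\nu)\,d\mu\le18\,\Gamma.$$

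For the second claim, let $\Pi$ be the product of $\mu$ and the uniform law on $\Lambda$. Outside an event of probability $1/n$ for the training and $\theta$, we have $Q\le\log(2M|\Lambda|n)\le C\log M$ for all $\delta\in\Lambda$. Rounding as in Corollary 3 then gives $\Delta_\theta(\widehat f_\theta)\le Cr_\theta(\widehat\nu)$. Because $\theta$ is independent of $\widehat\nu$, for $\varepsilon\le1$ we get

$$\varepsilon\,\mathbb P\{\Delta_\theta(\widehat f_\theta)\ge\varepsilon\}\le C\Gamma^\circ+1/n.$$

Finally, $1/n\le2w\le2\Gamma^\circ$. □

**Remark.** Infinite classes are handled in the usual way. Suppose that $\mathcal F$ has at most $M$ restrictions to any $2n$ points. Keep one representative of each restriction to $n$ further unlabelled observations. With probability at least $1-1/n$, every $f\in\mathcal F$ differs from its representative on a set of probability at most $C\log(Mn)/n$ (Blumer et al., 1989). For a class of VC dimension $V$ and a fixed number of decisions, Theorem 4 therefore holds with $w$ of order $V(\log n)/n$.

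## 3 Lower bounds

The lower bounds on $\mathsf W_n$ use Assouad's method, which averages a two-point inequality over a cube of distributions. Here is the form we need.

**Lemma 5.** *Let $p=\alpha p^++(1-\alpha)p^-$ and $0<b\le\alpha\,g_\theta(a_\theta(p),p^+)$. Let $P^+$ and $P^-$ differ only in that $\eta(x)=p^\pm$ at one atom $x$ of mass $\rho$, where $n\rho\,\mathrm{KL}(p^+,p^-)\le1/2$. Then every procedure satisfies*

$$\mathbb E^+\min\{g_\theta(\widehat f_\theta(x),p^+),b\}+\mathbb E^-\min\{g_\theta(\widehat f_\theta(x),p^-),b\}\ge b/2.$$

*Proof.* For any decision $a$, randomized or not, comparison with $a_\theta(p)$ gives

$$\alpha g_\theta(a,p^+)+(1-\alpha)g_\theta(a,p^-)\ge g_\theta(a,p)+\alpha g_\theta(a_\theta(p),p^+)\ge b.$$

So the two minima always add up to at least $b$. By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. □

We also record a consequence of (4). If $r=r_\theta(\nu)>80w$, then

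$$\delta=2w/r\quad\text{satisfies}\quad\delta<1/40\quad\text{and}\quad\Psi_\theta(\delta,\nu)\ge r-w/\delta=w/\delta.\tag{15}$$

Moreover, a decision attaining the maximum in (3) has $g\le\delta s$. The variance of its $z$ is therefore $s-g^2\ge3s/4$.

**Theorem 6.** *If $\mu$ is a point mass, then $\mathsf W_n+w\ge c\,\Gamma$ with $c>0$ universal.*

*Proof.* Fix $\nu$. We may assume that $r=r_\theta(\nu)>80w$. With $\delta$ from (15), there are $p$ and $a$ such that $\delta s-g\ge w/\delta$. In particular $\delta^2s\ge w$. Put

$$p_y^\pm=p_y\{1\pm3\delta(z_\theta(a,p,y)+g)\}.$$

These are probability vectors with midpoint $p$, and $p_y^-\ge p_y/2$. Hence $\mathrm{KL}(p^+,p^-)\le\chi^2(p^+,p^-)\le72\delta^2s$. Under $p^+$, the decision $a$ beats $a_\theta(p)$ by $3\delta(s-g^2)-g\ge\delta s$.

Take $V=\lfloor\log_2M\rfloor$ atoms, each of mass $\rho=1/(144n\delta^2s)$. Their total mass is below one because $\delta^2s\ge w$. Put the remaining mass on one more atom, where $\eta=p$. On the $V$ atoms, choose $\eta=p^+$ or $\eta=p^-$ independently and uniformly. Let the class consist of the resulting Bayes rules, of which there are at most $2^V\le M$.

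By Lemma 5 with $b=\delta s/2$, the average excess risk of any procedure is at least $V\rho b/4=V/(1152\,n\delta)\ge cr$. □

For general $\mu$, one distribution must be hard for many costs at once, so its perturbations cannot be tailored to $\theta$. We call the family of losses *nondegenerate* if, for some $\sigma\in(0,1]$,

$$s_\theta(a,p)\ge\sigma\qquad\text{for all }\theta,\ p\text{ and }a\ne a_\theta(p).\tag{N}$$

Through the proof of Theorem 8, constants depend only on $K$, $|\mathcal D|$ and $\sigma$.

For $u\in\mathbb R^K$, define the tilted law $p^u$ by $p_y^u\propto p_ye^{u_y}$. Then $(p^u)^v=p^{u+v}$. Differentiating along $t\mapsto p^{tu}$ shows that $\|p^u-p\|_1\le\|u\|_\infty$. Each conditional risk is $\frac12$-Lipschitz in $\|\cdot\|_1$, so

$$|\gamma_\theta(p^u)-\gamma_\theta(p)|\le\|u\|_\infty,\qquad\text{and}\quad a_\theta(p^u)=a_\theta(p)\ \text{ if }\gamma_\theta(p)>\|u\|_\infty.\tag{16}$$

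A perturbation of size $h$ is hard to learn where the gap is well below $h$. The class, however, must describe the Bayes rule wherever the gap is at most $h$. These two regions may have very different masses. We make them comparable, for all costs at once, by smoothing $\nu$ with a heavy-tailed kernel.

Let $U$ have independent standard Cauchy coordinates, and let $\nu_h$ be the law of $p^{hU}$ for an independent $p\sim\nu$.

**Lemma 7.** *Assume (N).*

*(a) If $0<t\le1$ and $\gamma_\theta(p)\le\sigma t/2$, there is $\xi\in\{-1,1\}^K$ with $g_\theta(a_\theta(p),p^{t\xi})\ge\sigma t/8$.*

*(b) For all $\theta$ and $\nu$, all $0<h\le\sigma/4$, and $h'\in\{0,2h\}$,*

$$\nu_{h'}\{\gamma_\theta\le2h\}\le C\,\nu_h\{\gamma_\theta\le\sigma h/2\}.$$

*Proof.* (a) Let $a$ attain the gap. Write $z_y=z_\theta(a,p,y)$, and let $\xi_y$ be its sign, with $\xi_y=1$ if $z_y=0$. By (N), $\sum_yp_y|z_y|\ge\sigma$. Since $\tanh t\ge3t/4$,

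$$\sum_yp_ye^{t\xi_y}z_y\ge\sigma\sinh t-\gamma_\theta(p)\cosh t\ge\frac{\sigma t}4\cosh t.$$

The normalizing constant of $p^{t\xi}$ is at most $2\cosh t$, and (a) follows.

(b) Suppose that $\gamma_\theta(q)\le2h$, and apply (a) with $t=4h/\sigma$. The decision $a_\theta(q)$ is no longer optimal at $q^{t\xi}$. Hence $\gamma_\theta(q^{t'\xi})=0$ for some $t'\in[0,t]$. By (16), $\gamma_\theta(q^{hu})\le\sigma h/2$ whenever $\|u-t'\xi/h\|_\infty\le\sigma/2$. If $U'$ is uniform on $[-5/\sigma,5/\sigma]^K$, it follows that

$$\mathbb P\{\gamma_\theta(q^{hU'})\le\sigma h/2\}\ge(\sigma^2/10)^K.$$

Now take $q=p^{h'U}$, with $U'$ independent of $(p,U)$. Then $q^{hU'}=p^{hU''}$, where $U''$ is $U'$ or $2U+U'$. In both cases the density of $U''$ is at most a constant times that of $U$. This proves (b). □

**Theorem 8.** *Assume (N) and $M\ge|\mathcal D|$. For every $\mu$,*

$$\mathsf W_n+w\ \ge\ \mathsf W_n^\circ+w\ \ge\ c\,\Gamma^\circ\ \ge\ \frac{c\,\Gamma}{2\log(e/w)}.$$

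*Proof.* Only the middle inequality needs proof. Fix $\nu$, and put $V=\lfloor\log M/\log|\mathcal D|\rfloor\ge1$, so that $V\asymp nw$.

*Choice of scale.* Let $h_\theta$ be the largest $h$ of the form $2^{-i}\sigma/4$, $i\ge0$, such that

$$8nh^2\,\nu_h\{\gamma_\theta\le h\}\le V.\tag{17}$$

By Lemma 7(b) with $h'=0$,

$$r_\theta(\nu)\le w/h_\theta+h_\theta\,\nu\{\gamma_\theta\le h_\theta\}\le C_1w/h_\theta.\tag{18}$$

Fix $h<\sigma/4$ such that $\Theta_h=\{\theta:h_\theta=h\}$ is nonempty. For $\theta\in\Theta_h$, condition (17) fails at $2h$. Hence $32nh^2>1$, and Lemma 7(b) with $h'=2h$ gives

$$nh^2\,\nu_h\{\gamma_\theta\le\sigma h/2\}\ge cV.\tag{19}$$

*Choice of centres.* Let $N=\lceil4nh^2\rceil\le36nh^2$, and draw $q_1,\dots,q_N$ independently from $\nu_h$. For $\theta\in\Theta_h$, call $i$ *open* if $\gamma_\theta(q_i)\le h$ and *hard* if $\gamma_\theta(q_i)\le\sigma h/2$. Let $O_\theta\ge H_\theta$ count these indices.

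By (17) and Markov's inequality, with probability at least $1/2$ fewer than $V$ of any given $N-1$ indices are open. Together with (19), this yields

$$\mathbb E\big[H_\theta\mathbb 1\{O_\theta\le V\}\big]\ge\tfrac12N\,\nu_h\{\gamma_\theta\le\sigma h/2\}\ge cV.$$

The variable on the left is at most $V$. So, with probability bounded away from zero, $O_\theta\le V$ and $H_\theta\ge cV/2$. Call such a cost *good*. By Fubini's theorem we can fix the centres so that the good costs have measure at least $c\,\mu(\Theta_h)$.

*The distributions and the classes.* Let $X$ be uniform on $N$ points $x_i$. Let $\eta(x_i)=q_i^{h\xi_i}$, where the $\xi_i$ are independent and uniform on $\{-1,1\}^K$. This prior does not depend on $\theta$.

For a good cost, let $\mathcal F_\theta$ contain all rules on these points that take the value $a_\theta(q_i)$ at every index that is not open. There are at most $|\mathcal D|^V\le M$ of them. By (16), one is a Bayes rule whatever the signs.

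Let $i$ be hard, take $\xi$ from Lemma 7(a) with $t=h$, and put $p^\pm=q_i^{\pm h\xi}$. Since $e^{h\xi_y}+e^{-h\xi_y}=2\cosh h$, we have $q_i=\alpha p^++(1-\alpha)p^-$ with $\alpha\ge(1-\tanh h)/2\ge1/10$. Also $\mathrm{KL}(p^+,p^-)\le2h^2$, because the log-normalizer of $t\mapsto q_i^{t\xi}$ has second derivative at most one. Thus Lemma 5 applies with $b=\sigma h/80$ and $\rho=1/N$.

For a good cost and any procedure,

$$\Delta_\theta(\widehat f_\theta)\ge\frac1N\sum_{i\text{ hard}}\min\{g_\theta(\widehat f_\theta(x_i),\eta(x_i)),b\}.$$

The right side is at most $bH_\theta/N$. By Lemma 5, its mean over the signs and the sample is at least $2^{-K-1}bH_\theta/N$. With probability at least $2^{-K-2}$ it is therefore at least $2^{-K-2}bH_\theta/N\ge cw/h$. Integrating over the good costs and choosing the worst signs, we obtain

$$\mathsf W_n^\circ\ge c\,\mu(\Theta_h)\,w/h.\tag{20}$$

*Summation.* Let $\varepsilon>4C_1w/\sigma$. By (18), $r_\theta(\nu)\ge\varepsilon$ forces $h_\theta\le C_1w/\varepsilon<\sigma/4$. These scales form a geometric sequence, so (20) gives $\mu\{r_\theta(\nu)\ge\varepsilon\}\le C\,\mathsf W_n^\circ/\varepsilon$. For smaller $\varepsilon$ we have $\varepsilon\,\mu\{r_\theta(\nu)\ge\varepsilon\}\le Cw$. □

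Theorems 4 and 8 prove (9). In the mean they leave a logarithmic gap for general $\mu$, which we have not closed. There is no gap in the nondegenerate examples of Section 4.

**Remark.** The classes in this proof depend on the cost, but they can often be pooled. Suppose that $\Theta$ is covered by $M$ sets, within each of which the losses differ by at most $1/n$. This holds in the reject problem when $M\ge n$. From each set that contains a good cost, take the class of one such cost. The union has at most $M^2$ members, and for every good cost it contains a rule within $2/n$ of the Bayes risk. The agnostic lower bound thus holds for a single class, up to $2/n$.

The freedom to leave the class is essential.

**Proposition 9.** *In the binary reject problem there is a class $\mathcal F$ of at most $M$ classifiers with the following property. For every $\mu$ and every procedure with values in $\mathcal F$, such as empirical risk minimization, some distribution gives $\mathbb E\Delta_d(\widehat f_d)\ge c\sqrt w$.*

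*Proof.* Let $X$ be uniform on $V=\lfloor\log_2M\rfloor$ pairs of points. The members of $\mathcal F$ reject one point of each pair and announce 0 at the other. Put $h=\frac18\sqrt{V/n}$. In each pair, let the probabilities of the label 1 be $1/2+h$ and $1/2-h$, in random order.

A wrong choice in one pair costs $h/V$, whatever $d$ is. The laws of the sample under two orderings that differ in one pair have Kullback–Leibler divergence at most $1/3$. By Pinsker's inequality, each choice is wrong with probability at least $1/4$. The average excess risk is at least $h/4$ for every $d$. □

## 4 Illustrations

Two estimates suffice for the examples. First, (4) and Fubini's theorem give

$$\Gamma\le\inf_{0<\delta\le1}\Big\{\frac w\delta+\delta\bar P(\delta)\Big\},\qquad\bar P(\delta)=\sup_{p\in\mathcal S}\mu\{\theta:\gamma_\theta(p)\le\delta\}.\tag{21}$$

Unlike (1), the quantity $\bar P$ does not involve the distribution of the data.

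Second, (N) implies $\psi_\theta(\delta,p)\ge(\sigma\delta-\gamma_\theta(p))_+$. Suppose that one $\nu$ satisfies $\nu\{\gamma_\theta\le t\}\ge ct^\alpha$ for all $0<t\le1$ and all $\theta$ in a set of positive measure. Then $\Psi_\theta(\delta,\nu)\ge c\delta^{1+\alpha}$ on that set. For $M\ge|\mathcal D|$ and small $w$, Theorem 8 gives

$$\mathsf W_n\ge c\,w^{(1+\alpha)/(2+\alpha)}.\tag{22}$$

Unspecified constants in this section may depend on the family and on $\mu$.

**Corollary 10.** *Assume (N), let $M\ge|\mathcal D|$, and let $w\to0$.*

*(a) If $\mu\{\theta:\gamma_\theta(p)=0\}=0$ for every $p$, then $\mathsf A_n=o(\sqrt w)$. Otherwise $\mathsf W_n\asymp\mathsf A_n\asymp\sqrt w$.*

*(b) If, with positive $\mu$-probability, no decision is optimal for all $p$, then $\mathsf W_n\ge c\,w^{2/3}$.*

*Proof.* (a) If $p_i\to p$ and $\delta_i\to0$, then

$$\mu\{\gamma_\theta(p_i)\le\delta_i\}\le\mu\{\gamma_\theta(p)\le\delta_i+\|p_i-p\|_1\}\to\mu\{\gamma_\theta(p)=0\}.$$

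In the first case, compactness of $\mathcal S$ therefore gives $\bar P(\delta)\to0$. Take $\delta$ to be a large multiple of $\sqrt w$ in (21). In the second case, use (22) with $\alpha=0$ and $\nu$ a point mass.

(b) For such a cost, $a_\theta$ differs at two vertices of $\mathcal S$. So $\gamma_\theta$ vanishes somewhere on the edge that joins them. Since $\gamma_\theta$ is Lipschitz, (22) applies with $\alpha=1$ and $\nu$ uniform on the edges. □

**Reject option with $K$ classes.** Let $d$ be uniform on $[d_0,d_1]\subset(0,1)$. Condition (N) holds with $\sigma=\min\{1/K,d_0^2,(1-d_1)^2\}$.

If $d_1\le1/2$, the two smallest conditional risks are $d$ and $1-\max_yp_y$. Hence $\bar P(\delta)\le2\delta/(d_1-d_0)$, and for every number of classes

$$\mathsf A_n\le54\,(d_1-d_0)^{-1/3}\,w^{2/3}.$$

The exponent is exact by Corollary 10(b).

If $d_1>1/2$, the law $p=(1/2,1/2,0,\dots,0)$ produces a tie for all $d\ge1/2$, and the rate is $\sqrt w$. The exponent thus drops from $2/3$ to $1/2$ as soon as the range of reject costs extends beyond $1/2$.

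**Any loss with small random fees.** Let $\ell$ be any loss with values in $[0,1]$. For $0<\tau\le1$, put $\ell_\theta(a,y)=(1-\tau)\ell(a,y)+\tau\theta_a$. Let the fees $\theta_a$ be independent, with distribution function $F(x)=(e^{\beta x}-1)/|\mathcal D|$ on $[0,1]$, where $\beta=\log(1+|\mathcal D|)$.

We argue as in Kalai and Vempala (2005). Fix $p$. Given the other fees, $a$ is optimal when $\theta_a$ lies below a threshold $T_a$, and $\sum_a\mathbb EF(T_a)=1$. Since $F'\le\beta(F+1/|\mathcal D|)$,

$$\mu\{\gamma_\theta(p)\le\delta\}=\sum_a\mathbb E\{F(T_a)-F(T_a-\delta/\tau)\}\le2\beta\delta/\tau.$$

Consequently

$$\mathsf A_n\le54\Big(\frac{\log(1+|\mathcal D|)}\tau\Big)^{1/3}w^{2/3}.$$

Every finite decision problem thus has a fast misspecified rate after an arbitrarily small random perturbation of its loss. The bound does not depend on the number of labels.

**Intermediate exponents.** Let $m\ge1$, let the label be $y=(y_0,\dots,y_{m-1})\in\{-1,1\}^m$, and let $\theta$ be uniform on $[0,1]$. Take two decisions whose losses differ by

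$$Q_y(\theta)=\frac12\Big\{y_0+\beta\Big(\theta^m+2^m\sum_{j=1}^{m-1}y_j\theta^j\Big)\Big\},\qquad\beta=\frac1{m2^{m+1}}.$$

Then $1/4\le|Q_y|\le3/4$, so (N) holds.

The gap is $|\sum_yp_yQ_y(\theta)|$, the modulus of a polynomial of degree $m$ with leading coefficient $\beta/2$. It is at most $\delta$ only within $(2\delta/\beta)^{1/m}$ of a root. Hence $\bar P(\delta)\le C\delta^{1/m}$.

Conversely, for each $u\in[0,1]$ some $p$ makes this polynomial equal to $\beta(\theta-u)^m/2$. Taking $u$ uniform gives (22) with $\alpha=1/m$. Therefore

$$\mathsf W_n\asymp\mathsf A_n\asymp w^{(m+1)/(2m+1)}.$$

## 5 Individual sequences

We now drop the assumption that the data are random. Let $(x_t,y_t)$, $t=1,\dots,n$, be any sequence. At step $t$ the statistician sees $x_t$ and the past, and makes a possibly randomized decision $\widehat a_{\theta,t}$ for each cost. Put

$$\mathrm{Reg}_\theta=\sum_t\ell_\theta(\widehat a_{\theta,t},y_t)-\min_j\sum_t\ell_\theta(f_{\theta,j}(x_t),y_t).$$

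Define $\mathsf S_n$ as in (6), with $\mathrm{Reg}_\theta/n$ in place of $\Delta_\theta$ and a supremum over sequences in place of $P$.

For one fixed loss, the regret is known to be $O(\log M)$ for mixable losses and of order $\sqrt{n\log M}$ for the absolute loss (Vovk, 1998; Haussler, Kivinen and Warmuth, 1998). Abernethy et al. (2009) relate such regimes to the curvature of the Bayes risk. Neu and Zhivotovskiy (2020) treat the reject option against experts that never reject. The next theorem covers every bounded loss and every distribution of costs.

**Theorem 11.** *There is a universal $c>0$ such that, for every family of losses and every $\mu$,*

$$c\,\Gamma-w\le\mathsf S_n\le9\,\Gamma.$$

*Proof.* For the upper bound, play $a_\theta(p_t)$, with $\Pi$ as in the first part of the proof of Theorem 4. Put

$$Q=\frac\delta3\Big\{\mathrm{Reg}_\theta-\sum_t\psi_\theta(\delta,p_t)\Big\}.$$

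Then $e^Q\le\sum_jB_n(\theta,\delta,j)$. By (11), $\mathbb E\int Q_+\,d\Pi\le\log(1+eM)\le3\log M$. Applying (14) to the empirical law of the $p_t$, we find

$$\mathbb E\int(\mathrm{Reg}_\theta)_+\,d\mu\le9J\log M+\sum_t\mathbb E\int\psi_\theta(\delta(\theta),p_t)\,d\mu\le9n\Gamma.$$

For the lower bound, fix $\nu$ and take distinct points $x_t$. Draw $q_1,\dots,q_n$ independently from $\nu$, and then draw independent labels $y_t\sim q_t$. The classes will depend on the $q_t$ but not on the labels. Given the $q_t$, no strategy has smaller expected loss than the decisions $a_\theta(q_t)$.

Fix $\theta$ with $r=r_\theta(\nu)>80w$, and take $\delta$ from (15). Let $a_t$ attain the maximum in (3) at $q_t$, and let $z_t,g_t,s_t$ be the associated quantities (2). The $s_t$ are independent, lie in $[0,1]$, and satisfy $\mathbb E\sum_ts_t\ge(\log M)/\delta^2$. By Chebyshev's inequality, $\sum_ts_t\ge(\log M)/(2\delta^2)$ with probability at least $1/2$.

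Condition on such a draw of the $q_t$. Put $S=(40\delta)^{-2}\ge1$ and $V=\lfloor\log_2M\rfloor$. There are $V$ disjoint blocks of steps, each with $S\le\sum s_t\le2S$. Let $\mathcal F_\theta$ consist of the $2^V$ rules that follow either $a_t$ or $a_\theta(q_t)$ throughout each block, and follow $a_\theta(q_t)$ elsewhere. The best of them gains $Z_+$ over the decisions $a_\theta(q_t)$ in each block, where $Z=\sum z_t$ is the sum over that block.

We have $\mathbb EZ\ge-2\delta S$ and $v=\mathrm{Var}\,Z\ge3S/4$. The centred sum $T=Z-\mathbb EZ$ has independent terms bounded by 2, so $\mathbb ET^4\le3v^2+4v\le9v^2$. Hölder's inequality gives

$$\mathbb ET_+=\tfrac12\mathbb E|T|\ge\frac{v^{3/2}}{2(\mathbb ET^4)^{1/2}}\ge\frac{\sqrt S}{10}.$$

Therefore $\mathbb EZ_+\ge\sqrt S/10-2\delta S=1/(800\delta)$. Removing the conditioning,

$$\mathbb E(\mathrm{Reg}_\theta)_+\ge\frac V{1600\,\delta}\ge c\,n\,r.$$

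The same random sequence serves every cost. Integrating over $\theta$ gives $\mathsf S_n\ge c\{\int r_\theta(\nu)\,d\mu-80w\}$. Take the supremum over $\nu$ and decrease $c$ if necessary. □

Together with Theorems 4 and 6, this proves (7) and (8). In particular, for any number of classes and a reject cost uniform on a subinterval of $(0,1/2]$, the minimax regret against $M$ experts that may themselves reject is of order $n^{1/3}(\log M)^{2/3}$ as $w\to0$.

## References

[1] Abernethy, J., Agarwal, A., Bartlett, P. L. and Rakhlin, A. (2009). A stochastic view of optimal regret through minimax duality. *Conference on Learning Theory*.

[2] Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Annals of Statistics* **37**, 1591–1646.

[3] Ben-David, S. and Urner, R. (2014). The sample complexity of agnostic learning under deterministic labels. *Conference on Learning Theory*.

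[4] Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* **36**, 929–965.

[5] Bousquet, O. and Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. *Information and Inference* **10**, 1389–1421.

[6] Chernov, A., Kalnishkan, Y., Zhdanov, F. and Vovk, V. (2010). Supermartingales in prediction with expert advice. *Theoretical Computer Science* **411**, 2647–2669.

[7] Chow, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory* **16**, 41–46.

[8] Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* **39**, 42–47.

[9] Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. *Innovations in Theoretical Computer Science*.

[10] Hanneke, S., Wang, H. and Xu, M. (2026). Optimal learning under Tsybakov noise. arXiv:2608.08416.

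[11] Haussler, D., Kivinen, J. and Warmuth, M. K. (1998). Sequential prediction of individual sequences under general loss functions. *IEEE Transactions on Information Theory* **44**, 1906–1925.

[12] Herbei, R. and Wegkamp, M. H. (2006). Classification with reject option. *Canadian Journal of Statistics* **34**, 709–721. Theorem numbers refer to the manuscript of June 2005.

[13] Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* **71**, 291–307.

[14] Levin, L. A. (1976). Uniform tests of randomness. *Soviet Mathematics Doklady* **17**, 337–340.

[15] Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics* **34**, 2326–2366.

[16] Neu, G. and Zhivotovskiy, N. (2020). Fast rates for online prediction with abstention. *Conference on Learning Theory*.

[17] Okoroafor, P. (2026). Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856.

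[18] Okoroafor, P., Kleinberg, R. and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. *IEEE Symposium on Foundations of Computer Science*.

[19] Sandroni, A. (2003). The reproducible properties of correct forecasts. *International Journal of Game Theory* **32**, 151–159.

[20] Tsybakov, A. B. (2003). Optimal rates of aggregation. *Conference on Learning Theory*.

[21] Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics* **32**, 135–166.

[22] van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015). Fast rates in statistical and online learning. *Journal of Machine Learning Research* **16**, 1793–1861.

[23] Vovk, V. (1998). A game of prediction with expert advice. *Journal of Computer and System Sciences* **56**, 153–173.
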